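# ReLU Regression: The Approximation Threshold up to a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU regression asks for the least-squares fit of one rectified linear unit to $n$ samples with $p$ features. Dey, Wang and Xie proved that the problem is NP-hard and gave an $n$-approximation algorithm. We determine the best polynomial-time ratio up to a polylogarithmic factor. Our main result is a randomized reduction whose number of samples is linear in the gap it creates: a 3SAT formula of size $m$ is mapped, for any $G\le 2^m$, to an instance with gap $G$ and at most $G\cdot m^{O(1)}$ samples and features. Hence there is a constant $C$ for which the ratio $n/(\log n)^C$ cannot be achieved in polynomial time, unless 3SAT has randomized algorithms with running time $2^{O(m^\delta)}$ for every $\delta>0$. We also give a randomized polynomial-time algorithm with ratio $2+\min\{n,p\}/\log n$.

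## 1 Introduction

Fitting a single rectified linear unit (ReLU) is the smallest training problem for a neural network, and it is already non-convex. The data are $n$ samples $(X_i,Y_i,t_i)\in\mathbb Q^p\times\mathbb Q\times\mathbb Q$, each consisting of a feature vector, a response and a threshold. The problem is

$$
\mathrm{OPT}=\min_{\beta\in\mathbb R^p} f(\beta),\qquad f(\beta)=\sum_{i=1}^n\big(\max\{t_i,X_i^\top\beta\}-Y_i\big)^2. \tag{ReLU-Regression}
$$

An algorithm has *ratio* $\rho$ if it returns $\beta$ with $f(\beta)\le\rho\cdot\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$. Logarithms are to base two.

Dey, Wang and Xie [5] proved that computing OPT is NP-hard, and they obtained ratio $n$ in polynomial time when $t_i<Y_i$. Their hardness proof gives no approximation gap, so it leaves open how much of the factor $n$ is necessary.

We show that nearly all of it is. (1) We reduce 3SAT to ReLU regression with gap $G$, using $G$ times a fixed polynomial number of samples. (2) We deduce that, unless 3SAT has subexponential algorithms, the ratio $n$ cannot be improved by more than a polylogarithmic factor. (3) We improve the ratio by a logarithmic factor, and replace $n$ by $\min\{n,p\}$. Under the assumption in (2), the best ratio of a randomized polynomial-time algorithm is therefore $n/(\log n)^{\Theta(1)}$.

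**Literature.** Manurangsi and Reichman [15] (see also [11]) proved NP-hardness of approximation within $(np)^{1/(\log\log np)^{O(1)}}$. This is the strongest published NP-hardness of approximation for ReLU regression that we know. The journal version [6] of [5] gives ratio $n/k$ by solving $O(n^k)$ convex programs. The parameterized complexity of exact training is studied in [8, 16].

The closest hardness results concern sparse vectors. After OpenAI's polynomial-factor hardness for the closest vector problem [17], Song [19] (see [9]) proved hardness within $n^{1-\epsilon}$ for the nearest codeword problem. Hair and Sahai [13] proved the same factor for minimum distance over every field, including $\mathbb R$. In these theorems the length exceeds the gap by a factor $n^\epsilon$. In ours the excess is a polynomial in the formula size, however large the gap is. Their reductions are deterministic and use equations, whereas ours is randomized and needs inequalities.

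Several ingredients come from earlier work.

- Sparse tables with linear consistency conditions go back to Dinur, Kindler, Raz and Safra [7]. Hair and Sahai [13] use lossless expansion to follow labels between such tables. Our expanders are those of Guruswami, Umans and Vadhan [12].
- Our sketches are related to the Count-Min sketch [4]. Our use of random lookup tables is inspired by Christiani, Pagh and Thorup [3].
- Multiplying gaps by a product construction is familiar from [2]. Using a ReLU sample to charge for a positive variable is from [15].
- For counting violated inequalities, a ratio linear in the dimension appears in [1], and the idea of drawing an error-free subsample appears in [14]. Our algorithm combines this idea with the sampling lemma of Gärtner and Welzl [10].

## 2 Main Theoretical Results

A 3CNF formula has *size* $m$ if it has at most $m$ variables and at most $m$ clauses. Each clause has three literals, which may repeat.

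**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given a 3CNF formula $\Psi$ of size $m\ge2$ and an integer $2\le G\le 2^m$, the algorithm runs in time $(Gm)^{O(1)}$ and outputs a number $Z>0$ and an instance of ReLU-Regression. The instance has integer data, $t_i=0<Y_i$, and*
$$G\le p\le n\le G\,m^c .$$

1. *If $\Psi$ is satisfiable, then $\mathrm{OPT}\le Z$.*
2. *If $\Psi$ is unsatisfiable, then $\mathrm{OPT}>GZ$ with probability at least $0.99$.*

**Corollary 1.** *Let $C\ge c$. If a randomized polynomial-time algorithm for ReLU-Regression has ratio $n/(\log n)^C$ for all large $n$, then 3SAT has a bounded-error algorithm with running time $2^{O(m^{c/C})}$. The same holds with $p$ in place of $n$.*

*Proof.* Take $G=2^{\lceil m^{c/C}\rceil}$. Then $(\log n)^C\ge m^c$, so $n/(\log n)^C\le G$, and likewise for $p$. Run the algorithm on the instance of Theorem 1, and accept if its output satisfies $f(\beta)\le GZ$. ∎

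To exclude the ratio $n/(\log n)^C$ for some $C$, it thus suffices that 3SAT has no randomized $2^{O(m^\delta)}$-time algorithm for *some* $\delta>0$. This is the randomized form of the assumption in [13, Observation 1.7]. We do not use the Exponential Time Hypothesis. Smaller gaps need weaker assumptions: $G=m^{\lceil c/\epsilon\rceil}$ excludes ratio $n^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not optimized $c$. The integers in our instances have polynomial bit length, but they are not polynomially bounded.

The following subsections answer three questions. The first two lead to Theorem 1, whose proof is completed in Section 3.5.

1. *Local views:* When do sparse local distributions certify that a formula is satisfiable?
2. *Linear systems:* Can distributions with $K$ support points be handled with only about $K$ inequalities?
3. *Approximation algorithm:* How close can an algorithm come to Corollary 1?

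In Sections 2.1, 2.2 and 3.1–3.5, we add unused variables so that $\Psi$ has exactly $m$ variables, where $m$ is a power of two exceeding a sufficiently large absolute constant. This changes only $c$. For an integer $1\le\kappa\le m$, we put $K=2^\kappa$ and let $M$ be the least power of two with $M\ge64\kappa\log m$. Then $M\le m^2$. We also put $\xi=m^{-4}$.

### 2.1 Local Views

**Definition 1.** A *view system* consists of Boolean variables, each with a color in $[M]$, and a family of sets of variables called *views*. The variables of a view have distinct colors, and each view carries at most $M$ clauses on its variables. The system is *satisfiable* if one assignment satisfies the clauses of all views. It is *$K$-consistent* if each view $U$ has a probability distribution $\mu_U$ on $\{0,1\}^U$ such that:

- $\mu_U$ has at most $K$ support points;
- $\mu_U$ satisfies all clauses of $U$ with probability at least $1-\xi$;
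- for any views $U,U'$, the marginals of $\mu_U$ and $\mu_{U'}$ on $U\cap U'$ have total variation distance at most $\xi$.

**Proposition 1.** *From $\Psi$ and $\kappa$ one can construct a view system in deterministic time $m^{O(1)}$ with the following properties. If $\Psi$ is satisfiable, then the system is satisfiable. If the system is $K$-consistent, then $\Psi$ is satisfiable.*

The proof is in Section 3.1.

### 2.2 Linear Systems with a Sparsity Gap

**Definition 2.** Consider homogeneous linear inequalities with integer coefficients in variables $\beta_0,\beta_1,\dots$. Some $N$ variables other than $\beta_0$ are designated as *counted*, and are constrained to be nonnegative. This is a *$(K,S,N)$-system* for $\Psi$ if it has the following two properties.

- *Completeness.* If $\Psi$ is satisfiable, some solution with $\beta_0=1$ has at most $S$ positive counted variables.
- *Soundness.* If $\Psi$ is unsatisfiable, every solution with $\beta_0>0$ has more than $K$ positive counted variables.

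The *size* of the system is the number of variables plus the number of inequalities.

**Proposition 2.** *There is an absolute integer $c_1$ such that, for $1\le\kappa\le m$, a randomized algorithm constructs a $(2^\kappa,\ m^{c_1},\ N)$-system for $\Psi$ with $N\le 2^\kappa m^{c_1}$ and size at most*
$$2^\kappa\, m^{c_1}\,2^{c_1\log^2(\kappa\log m)} .$$
*The running time is polynomial in this bound. Completeness always holds, and soundness holds with probability at least $1-m^{-2}$.*

The system stores each local distribution in several hash tables, and each bucket holds a short sketch of its contents. Flows of sketches through random branching programs keep the tables consistent. Sections 3.2 and 3.3 give the proof.

For large $\kappa$, the last factor in the size is superpolynomial in $m$. It does not occur in $N$, however, and we can remove it by composing two systems of very different sizes (Section 3.4).

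**Proposition 3.** *For $2\le G\le2^m$, a randomized algorithm constructs in time $(Gm)^{O(1)}$ a $(K,S,N)$-system for $\Psi$ of size at most $Gm^{O(1)}$ with $K\ge G(S+1)$. Completeness always holds, and soundness holds with probability at least $1-2m^{-2}$.*

### 2.3 Approximation Algorithm

For $\rho\ge0$, let
$$P_i(\rho)=\{\beta:\ |\max\{t_i,X_i^\top\beta\}-Y_i|\le\rho\}.$$
The prediction is a continuous nondecreasing function of $X_i^\top\beta$, so this set is a polyhedron, possibly empty. We approximate $f$ by a count of violated polyhedra, and enforce a random subset of them.

The value OPT is the least optimal value among finitely many convex quadratic programs, one for each activation pattern. It is therefore attained and has polynomial bit length. Fix a bound $b$, polynomial in the input length, such that $\mathrm{OPT}=0$ or $4n2^{-b}\le\sqrt{\mathrm{OPT}}\le2^b$.

**Algorithm 1: Sampling Algorithm**

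**Input:** the samples and an integer $\tau\ge1$. **Output:** a vector $\beta$.

1. Keep a maximal linearly independent set of features, so that $p\le n$. The other coefficients are set to zero.
2. If $\bigcap_iP_i(0)$ is nonempty, return one of its points.
3. For each $\gamma\in\{2^{-b},2^{-b+1},\dots,2^b\}$ and each $v\in[64n^3]$, repeat the following $\lceil3e^{4\tau}\rceil$ times.
   - Form a list $\mathcal H$ with $2j+1$ copies of $P_i(j\gamma)$ for each $i\in[n]$ and $0\le j<8n$.
   - Select each member of $\mathcal H$ independently with probability $\theta=4\tau/(v+4\tau)$.
   - Intersect the selected members with $\bigcap_iP_i(8n\gamma)$. If the result is nonempty, record its point of least Euclidean norm.
4. Return the point of least loss among $0$ and the recorded points.

**Theorem 2.** *Algorithm 1 has ratio $2+\min\{n,p\}/\tau$, and its running time is $2^{O(\tau)}$ times a polynomial in the input length. In particular, for $n\ge 2$, ratio $2+\min\{n,p\}/\log n$ is achievable in randomized polynomial time.*

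The proof is in Section 3.6.

## 3 Proofs of main results

We use the following fact twice, to pass from sets to weighted sets.

**Lemma 1.** *Let $w_1\ge\dots\ge w_g\ge0$, and let $J\subseteq[g]$ be a random set with $\mathbb E|J\cap[i]|\le\delta i$ for every $i$. Then $\mathbb E\sum_{i\in J}w_i\le\delta\sum_iw_i$.*

*Proof.* Put $w_{g+1}=0$. Then $\sum_{i\in J}w_i=\sum_i(w_i-w_{i+1})|J\cap[i]|$ and $\sum_iw_i=\sum_i(w_i-w_{i+1})\,i$. Take expectations. ∎

### 3.1 Local Views

We use the following published result.

**Fact 1** ([12, Theorem 3.3], with $h=2$). *Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_Q$. For a polynomial $F$ over $\mathbb F_Q$ of degree less than $m$, and for $y\in\mathbb F_Q$, put*
$$H_y(F)=\big((F^{2^i}\bmod E)(y)\big)_{0\le i<\kappa}.$$
*Every set $T$ of at most $2^\kappa$ such polynomials satisfies $\sum_y|H_y(T)|\ge(Q-(m-1)\kappa)|T|$.*

Take $Q=m^6$, which is a power of two. A suitable $E$ can be found in deterministic polynomial time [18]. Regard $x\in\mathbb F_2^m$ as the coefficient vector of $F$. Squaring is additive in characteristic two, so we obtain $\mathbb F_2$-linear maps $H_y:\mathbb F_2^m\to\mathbb F_2^L$, where $L=6\kappa\log m$.

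For every random $\hat x\in\mathbb F_2^m$ with at most $K$ possible values, there are $y\in\mathbb F_Q$ and a map $\mathrm{Dec}:\mathbb F_2^L\to\mathbb F_2^m$ with
$$\Pr[\mathrm{Dec}(H_y(\hat x))\ne\hat x]\le\xi. \tag{1}$$
To see this, list the values by nonincreasing probability, and decode each image to its first preimage in the list. By Fact 1, for uniform $y$, the expected number of wrongly decoded values among the first $i$ is at most $\xi i$. Lemma 1 now gives (1).

For each clause $y$ of $\Psi$, define one more linear map $H_y:\mathbb F_2^m\to\mathbb F_2^L$. It copies the three variables of the clause and pads with zeros. Let $\mathcal Y$ be the disjoint union of $\mathbb F_Q$ and the set of clauses.

**Proof of Proposition 1.** *Construction.* Take a complete binary tree whose leaves are the $m$ variables. Each node $v$ has registers $\mathsf a_{v,y}$ for $y\in\mathcal Y$ and $\mathsf b_{v,y}$ for $y\in\mathbb F_Q$. A register consists of $L$ Boolean variables. For $y,y_1,y_2\in\mathbb F_Q$ and $y'\in\mathcal Y$, we create the following views.

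- At the $i$th leaf $v$, the view $\{\mathsf b_{v,y},\mathsf a_{v,y'}\}$ requires that $\mathsf a_{v,y'}$ equal $H_{y'}(e_i)$ times the first bit of $\mathsf b_{v,y}$.
- At a node $v$ with children $v_1,v_2$, the view
$$\{\mathsf b_{v_1,y_1},\ \mathsf b_{v_2,y_2},\ \mathsf b_{v,y},\ \mathsf a_{v_1,y'},\ \mathsf a_{v_2,y'},\ \mathsf a_{v,y'}\}$$
requires $\mathsf a_{v,y'}=\mathsf a_{v_1,y'}+\mathsf a_{v_2,y'}$. If $y'=y$, it also requires $\mathsf b_{v,y}=\mathsf a_{v,y}$. If $v$ is the root and $y'$ is a clause, it also requires the first three bits of $\mathsf a_{v,y'}$ to satisfy that clause.

There are $m^{O(1)}$ views. The requirements of each can be written with at most $6L+1\le M$ clauses.

Label the tree nodes by $1,2,3$ from the root down, so that a node and its two children have different labels. Color a Boolean variable by the label of its node, its register type ($\mathsf a$ or $\mathsf b$), and its position in the register. This uses $6L\le M$ colors, and the colors within a view are distinct.

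*Completeness.* Let $x$ satisfy $\Psi$, and let $x^v$ be $x$ with all coordinates outside the subtree of $v$ set to zero. Put $\mathsf a_{v,y}=H_y(x^v)$. Put $\mathsf b_{v,y}=\mathsf a_{v,y}$ at internal nodes, and $\mathsf b_{v,y}=(x_i,0,\dots,0)$ at the $i$th leaf. All requirements hold by linearity.

*Soundness.* Suppose the system is $K$-consistent. If an event depends only on registers shared by two views, its probabilities in those views differ by at most $\xi$.

Put $\pi_0=2\xi$ and $\pi_{h+1}=4\pi_h+7\xi$. For each node $v$ of height $h$, we find $y_v\in\mathbb F_Q$ and a function $\hat x_v\in\mathbb F_2^m$ of the register $\mathsf b_{v,y_v}$ such that
$$\Pr[\mathsf a_{v,y}\ne H_y(\hat x_v)]\le\pi_h \tag{2}$$
for every $y\in\mathcal Y$, in every view containing $\mathsf b_{v,y_v}$ and $\mathsf a_{v,y}$.

At the $i$th leaf, choose any $y_v$, and let $\hat x_v$ be $e_i$ times the first bit of $\mathsf b_{v,y_v}$. The probability in (2) is at most $\xi$ in the leaf view, hence at most $2\xi$ in any other view.

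Now let $v$ have height $h+1$ and children $v_1,v_2$. Write $V(y,y')$ for its view with $y_1=y_{v_1}$ and $y_2=y_{v_2}$, and put $\hat x=\hat x_{v_1}+\hat x_{v_2}$. By induction and linearity,
$$\Pr[\mathsf a_{v,y'}\ne H_{y'}(\hat x)]\le2\pi_h+\xi\quad\text{in }V(y,y'). \tag{3}$$
In $V(0,0)$ the variable $\hat x$ takes at most $K$ values. Choose $y_v$ and $\mathrm{Dec}$ for this distribution by (1), and set $\hat x_v=\mathrm{Dec}(\mathsf b_{v,y_v})$.

In $V(y_v,y_v)$, the event in (1) has probability at most $2\xi$, and $\mathsf b_{v,y_v}\ne\mathsf a_{v,y_v}$ has probability at most $\xi$. With (3), this gives $\Pr[\hat x_v\ne\hat x]\le2\pi_h+4\xi$ in that view. The event $\hat x_v\ne\hat x$ depends only on the three $\mathsf b$-registers, so it has probability at most $2\pi_h+5\xi$ in every $V(y_v,y)$. By (3) again, the event in (2) has probability at most $4\pi_h+6\xi$ in $V(y_v,y)$, and at most $\pi_{h+1}$ in any other view. This completes the induction.

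At the root, $\pi_{\log m}=(13m^2-7)\xi/3\le5m^2\xi$. For each clause $y$, the string $\hat x_{\rm root}$ violates $y$ with probability at most $(5m^2+1)\xi$ in $V(y_{\rm root},y)$. Hence, in the single view $V(y_{\rm root},0)$, it violates some clause with probability at most $m(5m^2+2)\xi<1$. So $\Psi$ is satisfiable. ∎

### 3.2 Sketches and Routing

**Sketches.** Write $M=2^r$, put $\varepsilon=1/(12M^3)$, and choose a prime $q$ with $r/\varepsilon\le q\le2r/\varepsilon$. Enumerate $\{0,1\}^r\subseteq\mathbb F_q^r$ as $\omega_1,\dots,\omega_M$. For $x\in\{0,1\}^M$, let $F_x$ be the multilinear polynomial over $\mathbb F_q$ with $F_x(\omega_i)=x_i$.

We work with real vectors $z=(z_{\lambda,\alpha})$ indexed by $\mathbb F_q^r\times\mathbb F_q$. Define the *sketch* of $x$, the *mass* of $z$, and the *agreement* of $z$ with $x$ by
$$s(x)_{\lambda,\alpha}=\mathbf 1[F_x(\lambda)=\alpha],\qquad |z|=\sum_\alpha z_{0,\alpha},\qquad A_x(z)=q^{-r}\sum_\lambda z_{\lambda,F_x(\lambda)} .$$
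Let $\mathcal C$ be the cone of vectors $z\ge0$ such that $\sum_\alpha z_{\lambda,\alpha}=|z|$ for every $\lambda$, and
$$\sum_{\lambda\in\Lambda}z_{\lambda,\psi(\lambda)}\le q\,z_{\lambda_0,\psi(\lambda_0)}+|z| \tag{4}$$
for every axis-parallel line $\Lambda$, every $\lambda_0\in\Lambda$, and every affine function $\psi:\Lambda\to\mathbb F_q$. This description has size $O(rq^{r+2})=2^{O(\log^2M)}$.

**Lemma 2.** *Every sketch lies in $\mathcal C$. For all $z\in\mathcal C$, $x\in\{0,1\}^M$ and $i\in[M]$,*
$$0\le A_x(z)\le|z|,\qquad A_x(z)\le z_{\omega_i,x_i}+\varepsilon|z| .$$

*Proof.* For $z=s(x)$, the left side of (4) counts the points of $\Lambda$ where $\psi=F_x$. If $\lambda_0$ is such a point, the right side exceeds $q$. Otherwise $\psi$ and $F_x|_\Lambda$ are different affine functions, and they agree at most once. So $s(x)\in\mathcal C$.

The bounds $0\le A_x(z)\le|z|$ are immediate. Let $A^{(j)}$ be the average of $z_{\lambda,F_x(\lambda)}$ over those $\lambda$ whose last $r-j$ coordinates agree with $\omega_i$. Apply (4) with $\psi=F_x|_\Lambda$ to the lines in direction $j$ through the points defining $A^{(j-1)}$. Averaging gives $A^{(j)}\le A^{(j-1)}+|z|/q$. Finally, $A^{(0)}=z_{\omega_i,x_i}$, $A^{(r)}=A_x(z)$, and $r/q\le\varepsilon$. ∎

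Define a permutation of coordinates $\sigma_i$ by $(\sigma_iz)_{\lambda,\alpha}=z_{\lambda,\alpha-F_{e_i}(\lambda)}$. It preserves mass. If $x_i=0$, then
$$\sigma_is(x)=s(x+e_i),\qquad A_{x+e_i}(\sigma_iz)=A_x(z). \tag{5}$$

**Routing.** Put
$$\eta=m^{-9},\quad \delta=\frac{\eta}{2M^2},\quad B=\frac8\delta,\quad k=\frac{3M}\delta,\quad 2^d=2KB,\quad \ell=(d+1)M+1 .$$
Then $B$ and $k$ are $m^{O(1)}$. Also $d\le\kappa+5+13\log m\le M-2$, so $\ell\le M^2$.

A *program* is a directed graph with layers $0,\dots,\ell$. Every node outside the last layer has two edges to the next layer, labelled $0$ and $1$. Each step from one layer to the next reads a prescribed position in $[M]$. A start node and a string $x\in\{0,1\}^M$ thus determine a path.

**Lemma 3.** *One can sample programs $\Pi_1,\dots,\Pi_k$ in time $(Km)^{O(1)}$, with first layer $\{0,1\}^{d+1}$, last layer $\{0,1\}^d$, and at most $B2^{d+2}$ nodes per layer, such that:*

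1. *The last node of the path of $x$ in $\Pi_j$ does not depend on the start node. Call it $h_j(x)$.*
2. *With probability at least $1-m^{-2}$, the following holds for every set $T$ of at most $2K$ strings, every choice of distinct start nodes for them, and all weights $w:T\to\mathbb R_{\ge0}$. There are subsets $T_1,\dots,T_k\subseteq T$ such that the paths of $T_j$ in $\Pi_j$ are pairwise node-disjoint, and*
$$\frac1k\sum_jw(T\setminus T_j)\le\eta\,w(T).$$

*Proof.* *Construction.* A node before the last layer is a pair consisting of a binary *address* and a *state*. Initially the address is the start node and the state is $1$. The program makes passes $u=1,\dots,d+1$, each of which reads $x_1,\dots,x_M$ in order.

A step of pass $u$ obtains the new state by applying a uniformly random table $[B2^u]\times\{0,1\}\to[B2^u]$ to the *argument* (current state, bit read). The last step of each pass also deletes the last bit of the address. After all passes the address is empty. One final step reads $x_1$ and applies a uniformly random table with values in $\{0,1\}^d$. The tables of all steps and programs are independent. States never depend on the address, which proves part 1.

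*A property of the tables.* The *capacity* of a step is $2^u$ in pass $u$, and $2K$ in the final step. The range of each table has $B$ times this many elements. For a fixed step and a set $\Gamma$ of strings, let $\mathrm{col}_j(\Gamma)$ be the number of distinct arguments of $\Gamma$ at this step of $\Pi_j$, minus the number of distinct resulting values. We show that, with the stated probability,
$$\sum_j\mathrm{col}_j(\Gamma)\le\delta k|\Gamma| \tag{6}$$
for every step and every $\Gamma$ whose size is at most its capacity.

Fix the step and $\Gamma$, with $|\Gamma|=g\ge1$, and condition on all earlier tables. Reveal the at most $kg$ relevant table entries one at a time. Each repeats an earlier value of the same table with conditional probability at most $1/B$. The probability of at least $\delta kg=3Mg$ repeats is therefore at most
$$\binom{kg}{\delta kg}B^{-\delta kg}\le\Big(\frac e{\delta B}\Big)^{3Mg}\le2^{-3Mg}.$$
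There are at most $2^{Mg}$ sets of size $g$. A union bound gives failure probability at most $2\ell\,4^{-M}\le m^{-2}$. Assume (6) from now on.

*Choice of $T_j$.* Order $T$ by nonincreasing weight. For $0\le u\le d+1$, partition $T$ into *$u$-groups* according to the first $d+1-u$ bits of the start node. A $u$-group has at most $2^u$ members. For $u\ge1$, it is the union of at most two $(u-1)$-groups. The steps of pass $u$ use the $u$-groups, and the final step uses the single group $T$. Each group is thus within the capacity of its step.

Fix $j$. At each step, split each group into classes with equal arguments. These classes include strings discarded earlier. The first member of a class is its *leader*. A class is *late* if its table value equals that of a class in the same group with an earlier leader. Discard all members of late classes. Let $T_j$ consist of the strings that are never discarded.

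Two members of a group that survive a step and have different arguments receive different states. This has two consequences. First, distinct survivors in a $u$-group have different states at the end of pass $u$: their arguments differ at a position where the strings differ, and they stay separated afterwards. Second, survivors in the same $(u-1)$-group begin pass $u$ with different states, and so have different states throughout it.

Strictly inside pass $u$, equal addresses mean equal $(u-1)$-groups. At its end, they mean equal $u$-groups. So survivors never share a node during the passes. They all enter the final step with different states, and hence leave it at different nodes. The paths of $T_j$ are therefore node-disjoint.

*Discarded weight.* By the preceding paragraphs, a class contains at most two strings that survived all earlier steps. The weight newly discarded from a group $\Gamma$ is therefore at most twice the weight of the leaders of its late classes. If $\Gamma_i$ consists of the first $i$ members of $\Gamma$, then exactly $\mathrm{col}_j(\Gamma_i)$ of these leaders lie in $\Gamma_i$. By (6) and Lemma 1, the newly discarded weight is at most $2\delta w(\Gamma)$ on average over $j$. Summing over groups and steps gives $2\delta\ell\,w(T)\le\eta\,w(T)$. ∎

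### 3.3 Linear Systems with a Sparsity Gap

We now prove Proposition 2, using the view system of Proposition 1 and the programs of Lemma 3.

**Construction.** For each ordered pair of views $(U,U')$, list the variables of $U$ with those of $U\cap U'$ first. Let $\mathcal I$ be the family of all sets that occur as initial segments of these lists. Call a pair $(I,I')$ of consecutive initial segments a *link*. There are $m^{O(1)}$ sets and links. We identify an assignment to $I\in\mathcal I$ with the string in $\{0,1\}^M$ that has each variable's value at its color, and zeros elsewhere.

Every vector unknown below is constrained to lie in $\mathcal C$. Equations are written as pairs of inequalities.

For $I\in\mathcal I$, $j\in[k]$ and $a\in\{0,1\}^d$, introduce a vector $z[I,j,a]$ and a counted variable equal to its mass. The vectors with fixed $(I,j)$ form a *hash table*. For each link $(I,I')$, introduce its own vectors $g[j,a,b]$ for $b\in\{0,1\}$, and $\varphi[j,j',e]$ for $j'\in[k]$ and each edge $e$ of $\Pi_{j'}$. Impose the following conditions.

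- **(L1)** $z[\emptyset,j,a]=\beta_0s(0)$ if $a=h_j(0)$, and $z[\emptyset,j,a]=0$ otherwise.
- **(L2)** If the link $(I,I')$ adds a variable of color $i$, then $z[I,j,a]=g[j,a,0]+\sigma_i^{-1}g[j,a,1]$.
- **(L3)** For each link $(I,I')$ and all $j,j'$, the vectors $\varphi[j,j',\cdot]$ form a flow in $\Pi_{j'}$. The outflow of start node $(a,b)$ is $g[j,a,b]$. Inflow equals outflow at inner nodes. The inflow of last node $a$ is $z[I',j',a]$.
- **(L4)** If an edge has label $b$ in a step reading position $i$, then coordinate $(\omega_i,1-b)$ of its flow is zero.
- **(L5)** Suppose a clause of a view $U$ has its three literals falsified by the values $b_1,b_2,b_3$ at colors $i_1,i_2,i_3$. Then every $z=z[U,j,a]$ satisfies $\sum_{h=1}^3z_{\omega_{i_h},b_h}\le2|z|$.

There are $Km^{O(1)}$ vector unknowns. Each accounts for $2^{O(\log^2M)}$ scalar variables and inequalities, and for at most one counted variable. Since $M\le128\kappa\log m$, the bounds on $N$ and on the size follow.

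**Completeness.** Take a satisfying assignment of the view system, and let $x_I$ be its restriction to $I$. Set $z[I,j,h_j(x_I)]=s(x_I)$. For a link whose new variable has value $b$, set $g[j,h_j(x_I),b]=s(x_{I'})$. In each $\Pi_{j'}$, send this vector along the path of $x_{I'}$ from $(h_j(x_I),b)$. Set all other vectors to zero. By Lemma 2, (5) and Lemma 3(1), this is a solution with $\beta_0=1$. It has $k|\mathcal I|=m^{O(1)}$ positive counted variables.

**Soundness.** Assume the conclusion of Lemma 3(2). Take a solution with $\beta_0>0$ and at most $K$ positive counted variables, and scale it so that $\beta_0=1$. By (L1)–(L3), every hash table and every layer of every flow has total mass $1$. We show that the view system is $K$-consistent.

A *reading* of the hash table $(I,j)$ is a function $w:\{0,1\}^M\to\mathbb R_{\ge0}$ such that $h_j$ is injective on its support and
$$w(x)\le A_x(z[I,j,h_j(x)])\quad\text{for all }x.$$
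A reading has at most $K$ support points, since they occupy different buckets of positive mass. Let $w_a$ be the weight of the support point in bucket $a$, or zero if there is none. The *defect* of $w$ is
$$\operatorname{def}(w)=1-\|w\|_1=\sum_a\big(|z[I,j,a]|-w_a\big), \tag{7}$$
and each term of this sum is nonnegative.

Let $\nu\ge0$ be a function on the assignments to $I$, with $\|\nu\|_1\le1$. We say that $\nu$ *fits $I$ with error $D$* if there are readings $w_j\le\nu$ of the tables $(I,j)$, $j\in[k]$, whose average defect is at most $D$. In that case $\|\nu-w_j\|_1\le\operatorname{def}(w_j)$. All distances below are $\ell_1$ distances.

**Claim 1.** *Let $(I,I')$ be a link, and let $\nu$ fit $I$ with error $D$. Then some $\nu'$ fits $I'$ with error $(1-\varepsilon)^{-\ell}(D+\eta)$, and the marginal of $\nu'$ on $I$ is within $D$ of $\nu$.*

*Proof.* Choose $j$ with $\operatorname{def}(w_j)\le D$, and let $i$ be the color of the new variable. Let $x$ be in the support of $w_j$, so that $x_i=0$, and put $a=h_j(x)$. By (L2) and (5),
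$$w_j(x)\le A_x(g[j,a,0])+A_{x+e_i}(g[j,a,1]).$$
Split $w_j(x)=\nu'(x)+\nu'(x+e_i)$ into nonnegative parts bounded by these two terms, and put $\nu'=0$ elsewhere. The marginal of $\nu'$ is $w_j$, which is within $D$ of $\nu$.

Give $x$ the start node $(a,0)$, and give $x+e_i$ the start node $(a,1)$. We obtain at most $2K$ strings with distinct start nodes. Lemma 3, with weights $\nu'$, gives sets $T_{j'}$ for which $1-\nu'(T_{j'})$ is at most $D+\eta$ on average over $j'$.

Fix $j'$ and consider the flow $\varphi=\varphi[j,j',\cdot]$. Let $\Phi(v)$ be the total vector passing through node $v$. We move the strings of $T_{j'}$ along their paths, one layer at a time. We maintain weights $0\le w(x)\le A_x(\Phi(v_x))$, where $v_x$ is the current node of $x$. Initially $w$ is the restriction of $\nu'$ to $T_{j'}$.

Let $e_x$ be the edge that $x$ takes next, and let $e'_x$ be the other edge leaving $v_x$. By (L4) and Lemma 2, $A_x(\varphi[e'_x])\le\varepsilon|\varphi[e'_x]|$. Since all flows are nonnegative, the invariant holds at the next layer for the weights
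$$w^+(x)=\max\{0,\ w(x)-\varepsilon|\varphi[e'_x]|\}.$$
The same bound gives
$$w(x)\le|\varphi[e_x]|+\varepsilon|\varphi[e'_x]|=|\Phi(v_x)|-(1-\varepsilon)|\varphi[e'_x]| .$$
The nodes $v_x$ are distinct, so $\sum_x|\Phi(v_x)|\le1$. Summing the last display over $x$ gives $(1-\varepsilon)\sum_x|\varphi[e'_x]|\le1-\|w\|_1$. Therefore
$$1-\|w^+\|_1\le\frac{1-\|w\|_1}{1-\varepsilon}.$$
After $\ell$ steps, the weights form a reading of $(I',j')$ that is bounded by $\nu'$. Its defect is at most $(1-\varepsilon)^{-\ell}(1-\nu'(T_{j'}))$. Averaging over $j'$ proves the claim. ∎

**Claim 2.** *If $\nu$ and $\nu'$ both fit $I$ with error $D$, then $\|\nu-\nu'\|_1\le8D$.*

*Proof.* For some $j$, the corresponding readings $w,w'$ of $(I,j)$ satisfy $\operatorname{def}(w)+\operatorname{def}(w')\le2D$. Consider a bucket $a$ with vector $z$.

If the two readings place different strings in this bucket, apply Lemma 2 at a position $i$ where the strings differ. It gives
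$$w_a+w'_a\le z_{\omega_i,0}+z_{\omega_i,1}+2\varepsilon|z|\le\tfrac32|z| .$$
In this case the bucket contributes $w_a+w'_a$ to $\|w-w'\|_1$. Otherwise it contributes $|w_a-w'_a|$. In both cases the contribution is at most $3(|z|-w_a)+3(|z|-w'_a)$. By (7), $\|w-w'\|_1\le6D$. Passing from $w,w'$ to $\nu,\nu'$ adds at most $2D$. ∎

Put $\vartheta=(1-\varepsilon)^{-\ell}$ and $D_h=h\vartheta^h\eta$. Then $\vartheta(D_h+\eta)\le D_{h+1}$. Also $\vartheta^M\le(1-\varepsilon)^{-M^3}\le12/11$, so $D_h\le D:=2M\eta$ for all $h\le M$.

The point mass at $0$ fits $\emptyset$ with error $0$. By Claim 1 and induction on $|I|$, we can choose for each $I\in\mathcal I$ a function $\nu_I$ that fits $I$ with error $D_{|I|}$. For *any* link $(I,I')$, Claim 1 applied to $\nu_I$ gives a function that fits $I'$ with error $D$. By Claim 2, this function is within $8D$ of $\nu_{I'}$. So the marginal of $\nu_{I'}$ on $I$ is within $9D$ of $\nu_I$. Taking marginals does not increase distances. Hence, for all views $U,U'$, the marginal of $\nu_U$ on $U\cap U'$ is within $9MD$ of $\nu_{U\cap U'}$.

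For each view $U$, choose a reading $w_U\le\nu_U$ of defect at most $D$, and put $\mu_U=w_U/\|w_U\|_1$. This distribution has at most $K$ support points. It is within $D$ of $w_U$ and within $2D$ of $\nu_U$. The marginals of $\mu_U$ and $\mu_{U'}$ on $U\cap U'$ are therefore within $18MD+4D$.

Finally, suppose a support point $x$ of $w_U$ violates a given clause of $U$, and let $z$ be the vector in its bucket. Lemma 2 and (L5) give $w_U(x)\le(2/3+\varepsilon)|z|\le\frac34|z|$. Hence $w_U(x)\le3(|z|-w_U(x))$. By (7), the total weight violating this clause is at most $3D$. So $\mu_U$ violates some clause of $U$ with probability at most $3MD+D$.

Both errors are at most $22MD=44M^2\eta\le44m^{-5}\le\xi$. The view system is thus $K$-consistent, and $\Psi$ is satisfiable by Proposition 1. This proves Proposition 2. ∎

### 3.4 Composition

**Proof of Proposition 3.** Take an outer $(K_1,S_1,N_1)$-system and an inner $(K_2,S_2,N_2)$-system for $\Psi$. For each counted variable of the outer system, add a fresh copy of the inner system in which that variable plays the role of $\beta_0$. In the combined system, count only the counted variables of the inner copies.

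The result is a $(K_1K_2,S_1S_2,N_1N_2)$-system. For completeness, multiply the inner solution in each copy by the value of its outer variable. For soundness, more than $K_1$ copies have a positive outer variable, and each of these has more than $K_2$ positive counted variables. The size is at most the outer size plus $N_1$ times the inner size.

Put
$$\kappa^*=\lceil\log G\rceil+2c_1\log m+1,\qquad \kappa_2=4c_1\log^2m,\qquad S=m^{2c_1}.$$
Then $G(S+1)\le2^{\kappa^*}\le4Gm^{2c_1}$. Since $m$ is large, $\kappa_2\le m$ and $c_1\log^2(\kappa_2\log m)\le\log m$. So, for every $\kappa\le\kappa_2$, the system of Proposition 2 has size at most $2^\kappa m^{c_1+1}$. If $\kappa^*\le\kappa_2$, the single system with $\kappa=\kappa^*$ suffices.

Otherwise let $\kappa_1=\kappa^*-\kappa_2$, so that $1\le\kappa_1\le m$. Use Proposition 2 with $\kappa_1$ for the outer system and $\kappa_2$ for the inner system. Since $c_1\log^2(\kappa_1\log m)\le\kappa_2$, the combined size is at most
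$$2^{\kappa_1}m^{c_1}2^{\kappa_2}+2^{\kappa_1}m^{c_1}\cdot2^{\kappa_2}m^{c_1+1}\le2^{\kappa^*}m^{2c_1+2}=Gm^{O(1)} .$$
The combined system has $K=2^{\kappa^*}$. All inner copies use the same random tables, so soundness fails with probability at most $2m^{-2}$. ∎

### 3.5 ReLU Regression is Hard to Approximate

**Proof of Theorem 1.** Write the system of Proposition 3 as $a_i^\top\beta\le0$ for $i\in[n_0]$, with $\beta\in\mathbb R^p$. By adding unused variables and repeating inequalities, we may assume $G\le p\le n_0\le Gm^{O(1)}$. Let $\Delta\ge1$ bound the absolute values of the coefficients, and put
$$W=Kn_0,\qquad R=5Wp(p\Delta)^p,\qquad Z=(S+1)n_0^2 .$$
Create the following samples, all with threshold zero.

| Purpose | Feature vector | Response |
|---|---|---|
| Normalization | $Re_0$ | $R$ |
| Each inequality $i$ | $Ra_i$ | $1$ |
| Each counted variable $\beta_u$ | $n_0e_0-Re_u$ | $n_0$ |

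There are $n=1+n_0+N\le Gm^{O(1)}$ samples, and all numbers have $(Gm)^{O(1)}$ bits.

Suppose $\Psi$ is satisfiable, and take the solution given by completeness. The normalization sample has loss $0$, and each inequality sample has loss $1$. The sample of a counted variable has loss $0$ if $\beta_u=0$, and at most $n_0^2$ if $\beta_u>0$. Hence $\mathrm{OPT}\le n_0+Sn_0^2\le Z$.

Now suppose $\Psi$ is unsatisfiable and the system is sound. Assume for a contradiction that $f(\beta)\le Kn_0^2$ for some $\beta$. Every residual then has absolute value at most $W$. So $\beta_0\ge1/2$, and $Ra_i^\top\beta\le W+1$ for every $i$.

Let $O$ be the set of counted variables whose samples have prediction zero. Each costs $n_0^2$, so $|O|\le K$. Every other counted variable satisfies $R\beta_u<n_0\beta_0$. Thus $\beta'=\beta/\beta_0$ satisfies
$$\beta'_0=1,\qquad a_i^\top\beta'\le\frac{4W}R\quad(i\in[n_0]),\qquad \beta'_u\le\frac{4W}R\quad(u\notin O\text{ counted}). \tag{8}$$

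By soundness, the exact inequalities $a_i^\top\beta\le0$, together with $\beta_u\le0$ for all counted $u\notin O$, imply $\beta_0\le0$. By Farkas' lemma and Carathéodory's theorem, $e_0$ is a nonnegative combination of at most $p$ linearly independent vectors among these $a_i$ and $e_u$. The vectors are integral, so Cramer's rule bounds each multiplier by $(p\Delta)^p$. Applying this combination to (8) gives
$$1\le p(p\Delta)^p\cdot\frac{4W}{R}=\frac45,$$
a contradiction. Hence $\mathrm{OPT}>Kn_0^2\ge GZ$. ∎

### 3.6 Approximation Algorithm

**Proof of Theorem 2.** Step 1 does not change the set of possible predictions. Each trial solves a convex quadratic program of polynomial size, which gives the running time. Step 2 handles $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$ and let $\beta^*$ be optimal.

Consider the value of $\gamma$ with $4n\gamma\le\sqrt{\mathrm{OPT}}<8n\gamma$, and put $P=\bigcap_iP_i(8n\gamma)$. Then $\beta^*\in P$. If $\beta\in P$ has absolute residuals $\rho_1,\dots,\rho_n$, the number of members of $\mathcal H$ that it violates is
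$$V(\beta)=\sum_i\ \sum_{j\ge0:\,j\gamma<\rho_i}(2j+1)=\sum_i\lceil\rho_i/\gamma\rceil^2 .$$
Therefore
$$f(\beta)\le\gamma^2V(\beta),\qquad \gamma^2V(\beta^*)\le\big(\sqrt{\mathrm{OPT}}+\gamma\sqrt n\big)^2\le\tfrac{25}{16}\mathrm{OPT}. \tag{9}$$

Consider a trial with $v=V(\beta^*)\in[64n^3]$. Call a member of $\mathcal H$ *good* if it contains $\beta^*$. Only good members are selected with probability $(1-\theta)^v=(1+4\tau/v)^{-v}\ge e^{-4\tau}$. Condition on this event. Good members are still selected independently with probability $\theta$, and the trial records a point $\hat\beta$.

Call a selected member *essential* if removing it changes $\hat\beta$. By the optimality conditions and Carathéodory's theorem, the least-norm point of a polyhedron in $\mathbb R^p$ is determined by at most $p$ of its inequalities. So at most $p$ members are essential.

For a good member $H$, let $\pi_H$ be the probability that $H$ does not contain the least-norm point determined by $P$ and the selected members other than $H$. This event is independent of whether $H$ is selected. Hence $H$ is essential with probability $\theta\pi_H$, and $\hat\beta$ violates $H$ with probability $(1-\theta)\pi_H$. This is the sampling identity of [10]. It follows that the expected number of good members violated by $\hat\beta$ is at most
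$$\frac{1-\theta}{\theta}\,p=\frac{pv}{4\tau}.$$
Exactly $v$ members are not good. By Markov's inequality, $V(\hat\beta)\le v\,(1+p/(2\tau))$ with conditional probability at least $1/2$. In that case (9) gives
$$f(\hat\beta)\le\frac{25}{16}\Big(1+\frac p{2\tau}\Big)\mathrm{OPT}\le\Big(2+\frac p\tau\Big)\mathrm{OPT}.$$
Each such trial succeeds with probability at least $e^{-4\tau}/2$. All $\lceil3e^{4\tau}\rceil$ of them fail with probability at most $e^{-3/2}<1/3$. Since $p\le n$ after Step 1, the theorem follows. ∎
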